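# Minimax rates for the high-dimensional FMR model with partially homogeneous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite mixture of regression (FMR) model with $Q$ subpopulations, the regression coefficients cannot in general be estimated faster than $n^{-1/(4Q-2)}$. The exponent $4Q-2$ is shown to become logarithmic in $Q$ when each covariate has at most $r$ distinct coefficients across the subpopulations. The shared values and the groupings are unknown, and no separation is assumed. The setting is the Gaussian FMR model with fixed $Q$, bounded parameters, and $p$ covariates from a known regular distribution. In the sup-norm Wasserstein distance, the minimax rate is $(\log p/n)^{1/4}+n^{-1/(2\kappa)}$ for an explicit integer $\kappa=(r-1)\log_rQ+O(r)$. This is proved for $r=2$ and every $Q$, and for each $r\ge3$ when $Q$ is sufficiently large. In the remaining cases, the upper bound holds with $\kappa+r-1$ in place of $\kappa$. The main tool is a dimension-free moment comparison inequality for measures on an unknown grid.

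**Keywords:** Finite mixture of regression model; Partial homogeneity; Minimax rate; Method of moments

## 1. Introduction

FMR models describe populations made up of unobserved subpopulations, each with its own regression. With many covariates, they are usually fitted by penalized likelihood (Khalili and Chen, 2007; Städler et al., 2010).

Liu et al. (2020) asked which covariates make the subpopulations differ. They separated homogeneous covariates, which have one coefficient throughout, from heterogeneous ones. For $Q>2$ subpopulations, they noted that a covariate can be *partially homogeneous*, with a coefficient shared by only some subpopulations, and proposed penalizing the number of unequal pairs. They also stated that their theory does not show an advantage of the structured analysis. Li et al. (2022) proved consistent selection of heterogeneous covariates, and Khalili et al. (2026) studied selection when $Q$ is overspecified. Both hold the dimension and the true parameter fixed.

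The main statistical obstacle with many subpopulations is that they can be close together. Heinrich and Kahn (2018) showed that the minimax rate for a strongly identifiable univariate mixture with $Q$ components is $n^{-1/(4Q-2)}$. Wu and Yang (2020) attained this rate for Gaussian mixtures by the method of moments. Doss et al. (2023) obtained $(p/n)^{1/4}+n^{-1/(4Q-2)}$ for Gaussian location mixtures in $p$ dimensions. Faster rates are known for a fixed true mixture (Chen, 1995), or when the components form separated groups (Wu and Yang, 2020; Le et al., 2026; Pham et al., 2026).

A different literature treats populations of binary vectors and mixtures of subcubes, where moments of degree $O(\log Q)$ suffice (Wigderson and Yehudayoff, 2016; Chen and Moitra, 2019). There the possible values of each coordinate are known. Regression coefficients are unknown real numbers and can merge at many different scales.

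In this article, we determine what partial homogeneity is worth. We consider Gaussian FMR models with fixed $Q$, bounded parameters, and a known regular covariate distribution. When every covariate has at most two distinct coefficients, we show that $4Q-2$ is replaced by exactly
$$2\max\{3,\lfloor\log_2(2Q)\rfloor\}.$$
Seven subpopulations can thus be estimated at the same rate as two. For sixteen, the rate is $n^{-1/10}$, against at best $n^{-1/62}$ without structure. With at most $r\ge 3$ distinct coefficients, we find the exact exponent for all sufficiently large $Q$, and locate it within $2(r-1)$ for every $Q\ge r$. The dimension contributes only an additive term $(\log p/n)^{1/4}$. All subpopulations may be arbitrarily close, and their weights arbitrarily small. To our knowledge, minimax exponents under this structure were not previously known.

Section 2 presents the estimate, its computation, and the theorems. Section 3 discusses what remains open. All proofs are in Appendix A.

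## 2. Methods

### 2.1. Data, model, and estimation

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in\mathbb R^p$ and
$$f(Y\mid\mathbf X)=\sum_{q=1}^Q\frac{\mu_q}{\sigma_q}\,\varphi\Big(\frac{Y-\beta_{q0}-\mathbf X^T\beta_q}{\sigma_q}\Big).\tag{1}$$
Here $\varphi$ is the standard normal density. Weights may vanish, so $Q$ is only an upper bound. The target is the distribution $G$ that puts mass $\mu_q$ at $\beta_q$. Intercepts and variances are unknown nuisance parameters.

The *levels* of covariate $j$ are the distinct values of the $j$th coordinate under $G$. Irrelevant and homogeneous covariates have one level. We use the raw coefficients, whereas the penalty of Liu et al. (2020) acts on $\beta_q/\sigma_q$. The two notions agree under equal variances.

Let $\mathcal G(Q,r)$ denote the probability measures on a cube $[-1,1]^d$ with at most $Q$ atoms and at most $r$ levels per coordinate, where $2\le r\le Q$. Different covariates may group the subpopulations differently. The loss is the Wasserstein distance
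$$W(G,G')=\inf E\|w-w'\|_\infty,$$
where the infimum is over couplings of $w\sim G$ and $w'\sim G'$. It equals the supremum of $\int f\,d(G-G')$ over functions that are 1-Lipschitz for $\|\cdot\|_\infty$.

For a multi-index $\alpha$ of any length, write $|\alpha|=\sum_j\alpha_j$ and $\Pi(\alpha)=\prod_j(\alpha_j+1)$. Define
$$t=\max\{|\alpha|:\ \max_j\alpha_j\le r-1,\ \Pi(\alpha)\le2Q\},\qquad \kappa=\max\{2r-1,t\},\qquad L=\kappa+r-1.\tag{2}$$
Moving a unit from one positive entry to another that is at least as large lowers $\Pi$. Hence some maximizer has at most one entry strictly between $0$ and $r-1$, and
$$t=(r-1)u+\lfloor2Q/r^u\rfloor-1,\qquad u=\lfloor\log_r(2Q)\rfloor.$$

Let $m_\alpha(G)=\int w^\alpha\,dG(w)$. Suppose that there are functions $H_\alpha$ with
$$E\{H_\alpha(\mathbf X)\mathbf X^\gamma\}=\alpha!\,I(\gamma=\alpha)\qquad\text{for }|\gamma|\le|\alpha|\le L.\tag{3}$$
Expanding $Y^{|\alpha|}$ in powers of $\mathbf X$ shows that $\psi_\alpha=Y^{|\alpha|}H_\alpha(\mathbf X)/|\alpha|!$ has mean $m_\alpha(G)$, whatever the nuisance parameters. Such identities are used by Sedghi et al. (2016). We split the sample into halves and proceed as follows.

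*Step 1.* On the first half, estimate the moments of degrees one and two by the median of $\lceil8\log(2p^2n)\rceil$ block means of $\psi_\alpha$. Form the plug-in estimates $\hat m$ and $\hat V$ of the mean and covariance matrix of $G$. For $J\subset\{1,\dots,p\}$, let
$$\hat R_j(J)=\min\{(e_j-b)^T\hat V(e_j-b):\ \operatorname{supp}(b)\subset J,\ \|b\|_1\le3^Q\},$$
where $e_j$ is the $j$th unit vector. Starting from $J=\emptyset$, add the index $j\notin J$ with the largest $\hat R_j(J)$ until $|J|=\min(Q-1,p)$. Let $\hat b_j\in\mathbb R^J$ be the final minimizers.

*Step 2.* On the second half, compute the sample means $\tilde m_\alpha$ of $\psi_\alpha$ for $\alpha$ supported on $J$ with $|\alpha|\le L$. Choose $\hat G_J\in\mathcal G(Q,r)$ on $[-1,1]^J$ to minimize $\max_\alpha|m_\alpha(\hat G_J)-\tilde m_\alpha|$ to within $n^{-1/2}$.

*Step 3.* Let $F_j(w)$ be $\hat m_j+\hat b_j^T(w-\hat m_J)$, truncated to $[-1,1]$. The estimate $\hat G$ is the image of $\hat G_J$ under $F=(F_1,\dots,F_p)$.

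If there are too few observations to form the blocks, let $\hat G$ be the point mass at zero.

**Rationale.** The coefficients of at most $Q-1$ covariates determine all the others linearly. Reducing the dimension before fitting moments follows Doss et al. (2023). We reduce to actual covariates because a rotation would destroy the levels.

**A toy example.** Take $Q=4$ and three covariates. Let $G$ be uniform on the four vertices of $\{0,\epsilon\}^3$ with an even number of nonzero entries, and $G'$ uniform on the other four. Every covariate has two levels, and $W(G,G')=\epsilon$. The moments agree up to degree two, so telling the two models apart takes at least of order $\epsilon^{-6}$ observations. Matching one more degree in this way doubles $Q$. Without structure, each extra subpopulation allows two more degrees to be matched.

### 2.2. Computation

Step 1 uses only the diagonal of $\hat V$ and its columns in $J$. For fixed $Q$, it needs $O(np)$ evaluations of the $\psi_\alpha$ and $O(p)$ quadratic programs of fixed size. Step 2 can be done by searching over levels and weights on a grid with mesh of order $n^{-1/2}$. This takes $n^{O(Qr)}$ operations, independently of $p$. The procedure is polynomial for fixed $Q$ and needs no initial value.

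### 2.3. Statistical properties

**Condition 1.** For every $q$, $\|\beta_q\|_2\le1$, $|\beta_{q0}|\le1$, and $0<\sigma_q\le1$.

**Condition 2.** There are functions $H_\alpha$ satisfying (3) and a constant $K$ such that $EH_\alpha(\mathbf X)^4\le K$ for $|\alpha|\le L$, and $E|v^T\mathbf X|^{4L}\le K$ for all unit vectors $v$.

Any other fixed bound in Condition 1 reduces to this one by rescaling $Y$. Condition 2 holds for a centered normal density $g$ with covariance eigenvalues bounded away from zero and infinity, with $H_\alpha=(-1)^{|\alpha|}\partial^\alpha g/g$. It also holds for i.i.d. centered covariates with all moments finite and more than $L$ support points, with products of orthogonal polynomials. Together, the two conditions bound $E\psi_\alpha^2$.

**Theorem 1.** *For every $r\ge2$ there is a number $Q_0(r)$ with the following property. Let $Q\ge r$, $p\ge\log_2(2Q)$, and $n\ge\log p$. Assume that the law of $\mathbf X$ is known and satisfies Condition 2. Set*
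$$\bar\kappa=\begin{cases}\kappa,&\text{if } r=2\text{ or }Q\ge Q_0(r),\\ \kappa+r-1,&\text{otherwise.}\end{cases}$$
*Then, with $c,C>0$ depending only on $Q$ and $K$,*
$$c\Big\{\Big(\frac{\log p}n\Big)^{1/4}+n^{-1/(2\kappa)}\Big\}\le\inf_{\tilde G}\sup E\,W(\tilde G,G)\le C\Big\{\Big(\frac{\log p}n\Big)^{1/4}+n^{-1/(2\bar\kappa)}\Big\}.$$
*The infimum is over all estimates, and the supremum is over models (1) satisfying Condition 1 with $G\in\mathcal G(Q,r)$. The upper bound is attained by $\hat G$.*

The upper bound needs no sparsity. The lower bound uses models with at most $\log_2(2Q)$ relevant covariates, so sparsity at that level would not improve the rate. The choice $r=Q$ imposes no structure, and the lower bound then has the classical exponent $4Q-2$. Table 1 gives some values.

**Table 1.** The exponent $a$ in the term $n^{-1/a}$, according to Theorem 1.

| $Q$ | 4 | 8 | 16 | 64 | 1024 |
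|---|---|---|---|---|---|
| No structure (at least) | 14 | 30 | 62 | 254 | 4094 |
| Three levels (range) | 10–14 | 10–14 | 12–16 | 16–20 | 26–30 |
| Two levels (exact) | 6 | 8 | 10 | 14 | 22 |

Define the *structure* of $G$ as the array of signs of $\beta_{qj}-\beta_{q'j}$ over its distinct atoms, up to relabeling. It records which covariates are homogeneous, which subpopulations share a coefficient, and which have the larger one.

**Corollary 1.** *In the setting of Theorem 1, let $0<\mu_0\le2^{-t}$ and $0<\Delta\le1/t$ be given. Consider the models in which every atom of $G$ has mass at least $\mu_0$ and distinct levels of a covariate differ by at least $\Delta$.*

*(i) For $\eta>0$, the structure can be recovered with probability at least $1-\eta$ if $n\ge C(\Delta^{-4}\log p+\Delta^{-2\bar\kappa})$, where $C=C(Q,K,\mu_0,\eta)$.*

*(ii) If $t\ge2r-1$ and $n\le c(\Delta^{-4}\log p+\Delta^{-2\kappa})$, where $c=c(Q,K)$, every procedure fails with probability at least $1/4$ for some such model.*

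The two bounds match when $r=2$ and $Q\ge4$, and when $Q\ge Q_0(r)$.

The upper bounds rest on the next inequality, which does not involve the regression model.

**Theorem 2.** *Let $G\in\mathcal G(Q,r)$, and let $G'$ be any probability measure with at most $Q$ atoms on the same cube. Put $\delta=\max_{|\alpha|\le L}|m_\alpha(G)-m_\alpha(G')|$. With $C$ depending only on $Q$,*

*(i) $W(G,G')\le C\delta^{1/(\kappa+r-1)}$;*

*(ii) $W(G,G')\le C\delta^{1/\kappa}$ if $Q\ge Q_0(r)$;*

*(iii) $W(G,G')\le C\delta^{1/\kappa}$ if $r=2$ and $G'\in\mathcal G(Q,2)$.*

Parts (i) and (ii) ask for no structure in $G'$, so they also apply to likelihood fits.

**Corollary 2.** *Assume Condition 2, with the law of $\mathbf X$ possibly unknown. Let the true model and a fitted model both have the form (1) and satisfy Condition 1, with coefficient distributions $G\in\mathcal G(Q,r)$ and $G'$. Let $\mathcal E$ be their Kullback–Leibler divergence, averaged over $\mathbf X$. Then $W(G,G')\le C\mathcal E^{1/(2\kappa+2r-2)}$, where $C=C(Q,K)$. If $Q\ge Q_0(r)$, then $W(G,G')\le C\mathcal E^{1/(2\kappa)}$.*

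**Remarks.** The quantity $\mathcal E$ is the population version of the excess risk studied by Städler et al. (2010) and Liu et al. (2020). Corollary 2 shows that a fit with small excess risk benefits from partial homogeneity of the truth, even if it fuses no coefficients.

The extremal problem in (2) is the one behind the minimum distance of generalized Reed–Muller codes (Kasami et al., 1968). Lemma 1 below is a uniform version of a known interpolation property (Sauer, 2018), proved by the triangular-matrix argument of Feng and Rao (1993). Grouping atoms by scale follows Heinrich and Kahn (2018). The new work is to keep the exponent $t$ through all scales, when the levels are unevenly spaced and $G'$ does not lie on the grid of $G$.

## 3. Discussion

For a bounded number of levels, partial homogeneity reduces the minimax exponent from linear to logarithmic in the number of subpopulations. This gives a theoretical reason to look for the structure that Liu et al. (2020) proposed.

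The results have three limitations. First, the threshold $Q_0(r)$ given by the proof is very large, and for $r\ge3$ and smaller $Q$ we have not closed the gap of $r-1$ between $\kappa$ and $\bar\kappa$. Second, the constants depend on $Q$ and are not tracked, so the theorems do not cover $Q$ growing with $n$. Third, the estimate $\hat G$ uses the law of the covariates. Corollary 2 avoids this, but needs a separate bound on the excess risk.

## Appendix A. Proofs

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $Q$ and, in Sections A.6 and A.7, on $K$. For a measure $\omega$, we write $\omega(f)=\int f\,d\omega$. A polynomial is *bounded* if its degree and coefficients are $\lesssim1$.

### A.1. Preliminaries

In Sections A.1–A.5, let $\nu=G-G'$ and $N=2Q$, and let $\mathcal S$ be the union of the two supports. Since $W\le2$, it suffices to prove Theorem 2 for any $\delta\in(0,1]$ that bounds the moment differences.

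For each pair of points in $\mathcal S$, keep one coordinate in which their distance is attained, and discard all other coordinates. This is an isometry on $\mathcal S$ and preserves the hypotheses. We may therefore assume that the dimension is $k\le N^2$.

**Lemma 1.** *Let $\omega$ be a signed measure on $[-1,1]^k$ with at most $N'\le N$ atoms. For every bounded polynomial $f$,*
$$|\omega(f)|\lesssim\max_{\Pi(\alpha)\le N'}|\omega(z^\alpha)|.$$

*Proof.* Let $M(\omega)=\max\{|\omega(z^\alpha)|:\max_j\alpha_j<N\}$. In each variable, some monic polynomial of degree $N$ with roots in $[-1,1]$ vanishes on the atoms. Dividing by these polynomials gives $|\omega(z^\gamma)|\le C_\gamma M(\omega)$ for every $\gamma$. So it suffices to bound $M(\omega)$.

If this were impossible, there would be a sequence $\omega_l$ with $M(\omega_l)=1$ and $\omega_l(z^\alpha)\to0$ whenever $\Pi(\alpha)\le N'$. Along a subsequence, every moment $\omega_l(z^\gamma)$ has a limit $s_\gamma$, and not all limits vanish. Let $\alpha$ be the first index in graded lexicographic order with $s_\alpha\ne0$.

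Consider the matrix $(s_{\gamma+\alpha-\gamma'})$, indexed by the $\Pi(\alpha)$ multi-indices $\gamma,\gamma'\le\alpha$. It is a limit of matrices of rank at most $N'$. If $\gamma$ precedes $\gamma'$, then $\gamma+\alpha-\gamma'$ precedes $\alpha$, so the matrix is triangular with diagonal $s_\alpha$. Hence $\Pi(\alpha)\le N'$, which forces $s_\alpha=0$, a contradiction. ∎

### A.2. Clusters

Call $h\in(0,2]$ *regular* if no coordinate difference $|w_j-w'_j|$ with $w,w'\in\mathcal S$ lies in $(h,2h]$. The scale $2$ is regular. There are at most $kN^2$ differences, so repeated doubling, stopped at $2$, takes any $d\in(0,2]$ to a regular $h$ with $d\le h\lesssim d$.

For regular $h$, the relation $|w_j-w_j'|\le h$ is an equivalence relation on $\mathcal S$ for each $j$. The classes of the relation $\|w-w'\|_\infty\le h$ are the *$h$-clusters*. For a cluster $A$, let $\nu_A$ be the restriction of $\nu$ to $A$. We use the local variable $z=(w-c)/h$ with a center $c\in A$, so that $z\in[-1,1]^k$ on $A$. Put
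$$\Phi(h)=\max\{|\nu_A(z^\alpha)|:\ A\text{ an }h\text{-cluster},\ c\in A,\ \Pi(\alpha)\le N\}.$$
By Lemma 1, $|\nu_A(f)|\lesssim\Phi(h)$ for every bounded polynomial $f$ in $z$.

For regular $h<2$, let $d$ be the smallest coordinate difference exceeding $h$, or $d=2$ if there is none. The *successor* $h'$ is a regular scale with $d\le h'\lesssim d$. Taking successors reaches $2$ in at most $kN^2+1$ steps. We may therefore argue by induction from $h'$ to $h$, losing a constant factor at each step.

**Lemma 2.** *(a) For an $h$-cluster $A$ with $h<2$, and $|\alpha|\lesssim1$, we have $|\nu_A(z^\alpha)|\lesssim(h'/h)^{|\alpha|}\Phi(h')$.*

*(b) If $0<\epsilon\le1$ and $\Phi(h)\lesssim\epsilon/h$ for all regular $h\ge\epsilon$, then $W(G,G')\lesssim\epsilon$.*

*Proof.* (a) Let $A'$ be the $h'$-cluster containing $A$, and let $z'=(w-c)/h'$. Points $v\in A$ and $v'\in A'\setminus A$ differ in some coordinate by at least $d\gtrsim h'$. So there is a bounded affine function $\ell_{vv'}$ of $z'$ that equals $1$ at $v$ and $0$ at $v'$. The bounded polynomial
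$$\chi=1-\prod_{v\in A}\Big(1-\prod_{v'\in A'\setminus A}\ell_{vv'}\Big)$$
is the indicator of $A$ on $A'$. Hence $\nu_A(z^\alpha)=(h'/h)^{|\alpha|}\nu_{A'}(\chi z'^\alpha)$, which gives (a).

(b) Take a regular $h_0$ with $\epsilon\le h_0\lesssim\epsilon$, and its successors $h_1,\dots,h_l=2$. Let $f$ be 1-Lipschitz. Let $f_i$ be constant on each $h_i$-cluster and equal to $f$ at one of its points. Then $|\nu(f-f_0)|\le2h_0$ and $\nu(f_l)=0$. The function $f_i-f_{i+1}$ is constant on $h_i$-clusters and bounded by $h_{i+1}$. By (a) with $\alpha=0$, $|\nu(f_i-f_{i+1})|\lesssim h_{i+1}\Phi(h_{i+1})\lesssim\epsilon$. Summing over $i$ proves (b). ∎

### A.3. Proof of Theorem 2(i)

Let $a_{j1},\dots,a_{jr}$ be the levels of $G$ in coordinate $j$, repeated if necessary. Put $P_j=\prod_i(w_j-a_{ji})$ and $\pi=\max_j|P_j|$. Since each $P_j$ vanishes on the atoms of $G$, and $2r\le L$,
$$(G+G')(\pi^2)\le\sum_j|\nu(P_j^2)|\lesssim\delta.\tag{A.1}$$

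Given a cluster $A$ with center $c$, let $\tilde a_{ji}$ be the point of $[-1,1]$ nearest to $(a_{ji}-c_j)/h$, and put $\tilde P_j=\prod_i(z_j-\tilde a_{ji})$. On $A$,
$$|z_j-\tilde a_{ji}|\le\min\{2,\ |w_j-a_{ji}|/h\},\qquad|\tilde P_j|\le\pi/h^r.\tag{A.2}$$

A *substitute* for $z^\alpha$ is a product with, for each $j$, exactly $\alpha_j$ factors of the form $z_j-a$, where $a\in[-1,1]$. It differs from $z^\alpha$ by a bounded combination of the $z^\gamma$ with $\gamma\le\alpha$ and $\gamma\ne\alpha$. The set $\{\alpha:\Pi(\alpha)\le N'\}$ is closed downward. By induction on $|\alpha|$, to bound all $\nu_A(z^\alpha)$ on this set it suffices to bound, for each $\alpha$, the integral of one substitute. The monomial $z^\alpha$ is itself a substitute.

**Lemma 3.** *Let $2r\le\tau\le L$. Suppose that every $\alpha$ with $\Pi(\alpha)\le N$ and $|\alpha|>\tau$ satisfies one of the following:*

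*(a) $\sum_j\lfloor\alpha_j/r\rfloor\ge2$;*

*(b) $\max_j\alpha_j\ge r$ and $\sum_{j\in T}\alpha_j\ge m+r$.*

*If (b) is used, $m$ is an integer with $r\le m\le\tau-r$, and the levels of each $j\in T$ lie in an interval of length $4h_*$, where $h_*^m\le\delta^{1/2}$. Then $\Phi(h)\lesssim\delta h^{-\tau}$ for every regular $h$.*

*Proof.* We use induction from $h'$ to $h$. Fix an $h$-cluster $A$ and $\alpha$ with $\Pi(\alpha)\le N$.

If $|\alpha|\le\tau$, then $|\nu_A(z^\alpha)|\lesssim\delta h^{-\tau}$. For $h=2$ this follows from the definition of $\delta$, because $A=\mathcal S$. For $h<2$ it follows from Lemma 2(a) and the induction hypothesis.

In case (a), there is a substitute $\tilde P_i\tilde P_jz^\gamma$, possibly with $i=j$. By (A.1) and (A.2), its integral is $\lesssim\delta h^{-2r}\lesssim\delta h^{-\tau}$.

In case (b), choose $j$ with $\alpha_j\ge r$, put $\gamma=\alpha-re_j$, and use the substitute $\tilde P_j\prod_i(z_i-\tilde a_{i1})^{\gamma_i}$. At least $m$ factors in the last product have $i\in T$. The distance from $w_i$ to the nearest level is at most $\pi^{1/r}$, so $|w_i-a_{i1}|\le4h_*+\pi^{1/r}$ for $i\in T$. By (A.2), $m\ge r$, and $\pi\lesssim1$, the absolute value of the substitute on $A$ is
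$$\lesssim h^{-r-m}\pi\,(4h_*+\pi^{1/r})^m\lesssim h^{-r-m}(\pi\delta^{1/2}+\pi^2).$$
By (A.1) and the Cauchy–Schwarz inequality, its integral is $\lesssim\delta h^{-r-m}\lesssim\delta h^{-\tau}$. ∎

Now suppose that $\Pi(\alpha)\le N$ and (a) fails. Then at most one entry exceeds $r-1$, and it is at most $2r-1$. If this entry is at most $2r-2$, lower it to $r-1$. If it equals $2r-1$, replace it by two entries, $r-1$ and $1$. Neither operation increases $\Pi$, and each lowers $|\alpha|$ by at most $r-1$. By (2), $|\alpha|\le t+r-1\le L$.

Lemma 3 thus applies with $\tau=L$, using only (a), and gives
$$\Phi(h)\lesssim\delta h^{-L}.\tag{A.3}$$
Lemma 2(b) with $\epsilon=\delta^{1/L}$ proves part (i). ∎

### A.4. Proof of Theorem 2(ii)

The idea is that a moment of degree close to $t$ can matter only for a cluster that uses all $r$ levels in nearly all the coordinates involved. After a suitable projection, case (b) of Lemma 3 then removes the excess $r-1$.

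Let $g(a)=\log_r(a+1)-a/(r-1)$. This function is strictly concave and vanishes at $0$ and $r-1$. Thus $g\ge0$ on $[0,r-1]$, and $g_0=\min\{g(1),\dots,g(r-2)\}>0$. For $r=2$, put $g_0=1$. Also, $g\ge-3$ on $[0,2r-1]$. Let $u_0=r^8+1+8/g_0$, and choose $Q_0(r)$ so that $Q\ge Q_0(r)$ implies
$$\lfloor t/4\rfloor\ge r(2u_0+1).\tag{A.4}$$
In particular, $\kappa=t$. Put
$$\epsilon=\delta^{1/t},\qquad h_*=\epsilon^{2/3},\qquad s=t-2r,\qquad B(h)=(\epsilon/h)^s.$$
By Lemma 2(b), it suffices to show that $\Phi(h)\lesssim B(h)$ for all regular $h\ge\epsilon$.

For $h\ge h_*$, (A.3) gives
$$\Phi(h)\lesssim\delta h^{-t-r}=B(h)\,\epsilon^{2r}h^{-3r}\le B(h).$$
So let $\epsilon\le h<h_*$, and assume the claim for $h'$. Note that $\delta h^{-2r}\le\delta h^{-t}\le B(h)$. By Lemma 2(a), every $h$-cluster $A$ satisfies
$$|\nu_A(z^\alpha)|\lesssim B(h)\qquad\text{for }|\alpha|\le s.\tag{A.5}$$

*Reduction to critical indices.* Let $T$ be the set of coordinates whose levels lie in an interval of length $4h_*$. If $j\notin T$, some level is farther than $2h$ from $c_j$, and hence at least $h$ from $w_j$ for all $w\in A$. We may drop the corresponding factor from $\tilde P_j$ and keep the bound $|\tilde P_j|\le\pi/h^r$. So $\tilde P_j$ now has degree $r_j$, where $r_j=r$ for $j\in T$ and $r_j=r-1$ otherwise.

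If $\sum_j\lfloor\alpha_j/r_j\rfloor\ge2$, then $z^\alpha$ has a substitute $\tilde P_i\tilde P_jz^\gamma$ with integral $\lesssim\delta h^{-2r}\le B(h)$. Call $\alpha$ *critical* for $A$ if
$$\Pi(\alpha)\le|A|,\qquad|\alpha|>s,\qquad\sum_j\lfloor\alpha_j/r_j\rfloor\le1.$$
Suppose that $|\nu_A(z^\alpha)|\lesssim B(h)$ for all critical $\alpha$. Then (A.5), these substitutes, and Lemma 1 with $N'=|A|$ give
$$|\nu_A(f)|\lesssim B(h)\qquad\text{for every bounded polynomial }f\text{ in }z.\tag{A.6}$$
Call $A$ *heavy* if it has a critical index, and *light* otherwise. Light clusters already satisfy (A.6).

*Counting.* Let $\alpha$ be critical for $A$. With at most one exception, $\alpha_j\le r_j-1$, and the exceptional entry is at most $2r-1$. Since $t\ge(r-1)(\log_rN-1)$ and $2r\le4(r-1)$, we have $|\alpha|/(r-1)\ge\log_rN-5$. Therefore
$$-3\le\sum_jg(\alpha_j)=\log_r\Pi(\alpha)-\frac{|\alpha|}{r-1}\le\log_r\frac{|A|}N+5\le5.$$
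This has two consequences. First, $|A|\ge Nr^{-8}$, so there are at most $r^8$ heavy clusters. Second, each nonexceptional $j\notin T$ with $\alpha_j>0$ contributes at least $g_0$ to the sum. So $\alpha$ has at most $1+8/g_0$ positive entries outside $T$.

*Projection.* Fix a heavy cluster $A$ and a critical $\alpha$. For each other heavy cluster, choose a coordinate in which it differs from $A$ by more than $h$. Let $U$ consist of these coordinates, the support of $\alpha$, and $T$. Then $|U\setminus T|\le u_0$.

We apply Lemma 3 to the marginals of $G$ and $G'$ on $U$, with $\tau=t$ and $m=\lceil3t/4\rceil$. We have $h_*^m\le\epsilon^{t/2}=\delta^{1/2}$, and $r\le m\le t-r$ by (A.4). Let $\gamma$ be supported on $U$, with $\Pi(\gamma)\le N$ and $|\gamma|>t$. By (2), some $\gamma_j\ge r$. If case (a) fails, all entries are below $2r$, so (A.4) gives
$$\sum_{j\in T}\gamma_j>t-2ru_0\ge m+r,$$
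and case (b) holds. The scale $h$ is also regular for the marginals. Hence their version of $\Phi$ satisfies $\Phi_U(h)\lesssim\delta h^{-t}\le B(h)$.

Consider the marginal cluster that contains the image of $A$. Its preimage in $\mathcal S$ is a union of $h$-clusters. By the choice of $U$, these are $A$ and some light clusters $A_1,\dots,A_l$. Their centers are within $h$ of $c$ in the coordinates of $U$, so $z^\alpha$ is a bounded polynomial in the local variable of each $A_i$. By (A.6) for light clusters,
$$|\nu_A(z^\alpha)|\le\Phi_U(h)+\sum_i|\nu_{A_i}(z^\alpha)|\lesssim B(h).$$
Thus (A.6) also holds for heavy clusters, and $\Phi(h)\lesssim B(h)$. ∎

### A.5. Proof of Theorem 2(iii)

Here $t=\lfloor\log_2N\rfloor$ and $\kappa=\max(3,t)$. In coordinate $j$, each of $G$ and $G'$ has two levels, possibly equal. Let $d_j\le D_j$ be the two gaps. We take the pair with the smaller gap as the grid $\{a_j,a_j+d_j\}$. Let $P_j$ now denote the monic quadratic with these roots, and let $\xi_j$ be the distance from $w_j$ to the grid.

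Let $v,v'$ be the other pair of levels. The cubic $P_j\cdot(w_j-v)$ vanishes at all four levels except possibly $v'$, and its $\nu$-integral is $\lesssim\delta$. The same holds with $v$ and $v'$ exchanged. Hence
$$D_j\,(G+G')(|P_j|)\lesssim\delta.$$
We have $\xi_j^2\le|P_j|$ and $\xi_jd_j\le2|P_j|$. Also, $\xi_j\le2D_j+\delta$ on $\mathcal S$, because the two means differ by at most $\delta$. Treating $D_j\ge\delta$ and $D_j<\delta$ separately for the first bound, we obtain
$$(G+G')(\xi_j^3)\lesssim\delta,\qquad d_j^2\,(G+G')(\xi_j)\lesssim\delta.\tag{A.7}$$

Round all atoms to the grid. This moves each measure by $\lesssim\delta^{1/3}$ in $W$. Let $\bar\nu$ be the difference of the rounded measures.

For $h\in(0,2]$, let $U_h=\{j:d_j\ge h\}$, and put $z_j=(w_j-a_j)/d_j$ for $j\in U_h$. Let $S\subset U_h$ with $|S|\le t$, and write $z^S=\prod_{j\in S}z_j$. Then $|\nu(z^S)|\lesssim\delta h^{-\kappa}$. Rounding changes $z^S$ by $\lesssim\theta+\theta^\kappa$, where $\theta=\max_{j\in S}\xi_j/d_j$. By (A.7), $(G+G')(\theta)\lesssim\delta h^{-3}$ and $(G+G')(\theta^\kappa)\lesssim\delta h^{-\kappa}$. Therefore $|\bar\nu(z^S)|\lesssim\delta h^{-\kappa}$.

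On the grid, $z_j\in\{0,1\}$, so every $z^\alpha$ with $\Pi(\alpha)\le N$ equals some $z^S$ with $|S|\le t$. Indicators of points of $\{0,1\}^{U_h}$ are bounded polynomials. By Lemma 1, the marginal of $\bar\nu$ on $U_h$ has total variation $\lesssim\min(1,\delta h^{-\kappa})$.

Order the coordinates so that $d_1\ge d_2\ge\cdots$. For a 1-Lipschitz $f$, let $f_i(w)=f(w_1,\dots,w_i,a_{i+1},\dots,a_k)$. On the grid, $f_i-f_{i-1}$ is bounded by $d_i$ and depends only on coordinates in $U_{d_i}$. Since $f_0$ is constant,
$$|\bar\nu(f)|\lesssim\sum_{i:\,d_i>0}d_i\min(1,\delta d_i^{-\kappa})\lesssim\delta^{1/\kappa}.$$
Adding the rounding error completes the proof. ∎

### A.6. Proof of Theorem 1

*Upper bound.* The median of $l$ block means from $n$ observations with bounded variance has error $\lesssim(l/n)^{1/2}$ with probability at least $1-e^{-l/8}$ (Lugosi and Mendelson, 2019). So, with probability at least $1-1/n$, all entries of $\hat m$ and $\hat V$ have error at most $\lambda=C\{\log(pn)/n\}^{1/2}$. We may assume that $\lambda\le1$ and that the blocks can be formed, since otherwise $W\le2$ gives the result. We work on this event. All quadratic forms in Step 1 are then within $\lambda'=(1+3^Q)^2\lambda$ of their true values.

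Let $v_j\in L^2(G)$ be the centered $j$th coordinate. These functions span a space of dimension at most $\min(Q-1,p)$. Suppose that, after $i$ selections, the orthogonal projection of every $v_j$ on the selected functions has coefficients of $\ell_1$ norm at most $3^i-1$. This is true for $i=0$. Then $\hat R_j(J)$ is within $\lambda'$ of the squared residual norm $R_j$. There are two cases.

- If $\max_jR_j\le4\lambda'$, the true constrained minima are at most $4\lambda'$ at this and all later stages.
- Otherwise, the next selected index has squared residual norm at least $\frac12\max_jR_j$. The span grows, and all new Gram–Schmidt coefficients are at most $2$ in absolute value. The $\ell_1$ norms become at most $3^i-1+2\cdot3^i=3^{i+1}-1$.

By the dimension bound, the first case occurs at the latest after the last selection. Hence every $\hat b_j$ has true residual variance at most $6\lambda'$. An atom of mass $\mu_q$ therefore has residual at most $(6\lambda'/\mu_q)^{1/2}$ in every coordinate, and
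$$\sum_q\mu_q\|\beta_q-F(\beta_{q,J})\|_\infty\le(6Q\lambda')^{1/2}+(1+3^Q)\lambda\lesssim\lambda^{1/2}.$$
Let $G_J$ be the marginal of $G$ on $J$. Since $F$ is $3^Q$-Lipschitz, $W(\hat G,G)\lesssim W(\hat G_J,G_J)+\lambda^{1/2}$.

The set $J$ is independent of the second half of the sample, and $G_J\in\mathcal G(Q,r)$. So the largest moment difference between $\hat G_J$ and $G_J$ up to degree $L$ has expectation $\lesssim n^{-1/2}$. Theorem 2 and Jensen's inequality give $EW(\hat G_J,G_J)\lesssim n^{-1/(2\bar\kappa)}$. Finally, $\lambda^{1/2}\lesssim(\log p/n)^{1/4}+n^{-1/6}$ and $\bar\kappa\ge3$, and the exceptional event contributes at most $2/n$.

*Lower bound.* Take all intercepts equal to $0$ and all variances equal to $1$. For $\alpha\ne0$ and $0<\epsilon\le1/|\alpha|$, assign mass $2^{1-|\alpha|}\prod_j\binom{\alpha_j}{\gamma_j}$ to each point $\epsilon\gamma$ with $\gamma\le\alpha$. The points with even $|\gamma|$ form a probability measure $G^+$, and those with odd $|\gamma|$ form $G^-$. Clearly $W(G^+,G^-)\ge\epsilon$. The difference $G^+-G^-$ is a finite difference of order $\alpha$, so it annihilates polynomials of degree below $|\alpha|$.

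Both measures belong to $\mathcal G(Q,r)$ for two choices of $\alpha$. One is $\alpha=(2r-1)e_1$, for which each has $r$ atoms. The other is a maximizer in (2), for which each has at most $\lceil\Pi(\alpha)/2\rceil\le Q$ atoms and at most $\log_2(2Q)$ covariates are used. We may thus take $|\alpha|=\kappa$.

Given $\mathbf X=x$, all component means are bounded by $a=\epsilon\sum_j\alpha_j|x_j|$. If $a\le1$, Taylor's theorem gives, for the two conditional densities,
$$|f^+-f^-|(y)\lesssim a^\kappa\sup_{|v|\le1}|\varphi^{(\kappa)}(y-v)|,\qquad f^\pm(y)\ge\varphi(|y|+1).$$
Their squared Hellinger distance is at most $\int(f^+-f^-)^2/f^+\lesssim a^{2\kappa}$. The bound $\lesssim a^{2\kappa}$ on this distance is trivial for $a>1$. Averaging over $\mathbf X$ gives
$$\mathrm{Hel}^2\lesssim\epsilon^{2\kappa}.\tag{A.8}$$
Le Cam's two-point method with $\epsilon=cn^{-1/(2\kappa)}$ gives the second term.

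For the first term, let $G_0$ be the point mass at zero, and let $G_j$ be uniform on $\pm\epsilon e_j$ for $1\le j\le p$. These measures are at mutual distance $\epsilon$. Given $\mathbf X$, the chi-squared divergence of model $j$ from model $0$ is $\cosh(\epsilon^2X_j^2)-1$. Hence
$$\mathrm{KL}\le E\log\cosh(\epsilon^2X_j^2)\lesssim\epsilon^4.\tag{A.9}$$
Fano's method (Tsybakov, 2009, Chapter 2) shows that identifying $j$ fails with probability at least $1/4$ when $n\,\mathrm{KL}\le c\log p$ and $p\ge2$. Taking $\epsilon=c(\log p/n)^{1/4}$ completes the proof. ∎

### A.7. Proofs of the corollaries

*Corollary 1.* By Theorem 1 and Markov's inequality, $W(\hat G,G)<\mu_0\Delta/(4Q)$ with probability at least $1-\eta$. Keep the atoms of $\hat G$ with mass at least $\mu_0/Q$. Each is at distance less than $\Delta/4$ from a true atom. Conversely, in an optimal coupling each true atom sends mass at least $\mu_0/Q$ to some atom of $\hat G$, which is therefore kept and at distance less than $\Delta/4$ from it.

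Declare two coefficients of a covariate equal if they differ by less than $\Delta/2$, and merge atoms that agree in every covariate. This recovers the structure and proves (i).

For (ii), take $G^\pm$ with $\epsilon=\Delta$ and $\alpha$ a maximizer in (2). Since $t\ge2r-1$, we have $|\alpha|=\kappa$, and $\alpha$ has at least two positive entries. Then $G^+$ has an atom that is smallest in every coordinate, while $G^-$ has none, so their structures differ. The measures $G_j$ with $\epsilon=\Delta/2$ also have distinct structures. All these measures satisfy the mass and gap conditions. The claim follows from (A.8) and Le Cam's method, or from (A.9) and Fano's method, according to which term is larger. ∎

*Corollary 2.* Let $E$ and $E'$ denote expectations under the two models. By the Cauchy–Schwarz inequality,
$$|m_\alpha(G)-m_\alpha(G')|=|E\psi_\alpha-E'\psi_\alpha|\le\{2(E\psi_\alpha^2+E'\psi_\alpha^2)\}^{1/2}\,\mathrm{Hel}\lesssim\mathcal E^{1/2}.$$
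Now apply Theorem 2(i) and (ii). ∎
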